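\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Loss}{\mathcal L}

\title{The Exact Frontier of Adaptation for Detecting, Estimating\\ and Locating a Maximum with a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner makes $T$ sequential noisy queries to a function on $[0,1]^d$ whose H\"older exponent $\alpha$ is unknown. It has to detect a peak, to estimate the maximum, or to find a maximizer. We determine which guarantees it can offer as $T\to\infty$, with no loss in the constants. Write the accuracy promised for smoothness $\alpha$ and confidence $1-\delta$ as
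$$\Big(\frac{2L^{d/\alpha}\log\log T}{\kappa_\alpha\, y(\alpha,\delta)\,T}\Big)^{\frac{\alpha}{2\alpha+d}},$$
where $L$ is the H\"older constant, $\kappa_\alpha$ is the constant of a classical extremal problem, and $y$ is continuous and non-decreasing in $\delta$. For each of the three tasks, the promise can be kept if and only if
$$\int_0^1 y(\alpha(\delta),\delta)\,d\delta\le 1\quad\text{for every non-decreasing path }\alpha(\cdot).$$
This gives the sharp threshold for detection by adaptive sensing, and the exact adaptive minimax constant for every moment of the loss, for all smoothness orders and all dimensions. We also show that optimal exploration is never uniform. On a constant function, the sampling density of any strategy that is optimal in expectation converges at each scale to an explicit law, and this law changes with the scale. A random multiplicative cascade attains the bounds.
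\end{abstract}

\noindent\textbf{Keywords:} Bandit Theory, Fixed Budget, Price of Adaptation, Adaptive Sensing, Simple Regret, Sharp Asymptotics.

\section{Introduction}

This paper is about the cost of searching for a maximum with a \textit{fixed budget} when the difficulty of the problem is unknown. Carpentier and Locatelli~\cite{CL16} showed that there is such a cost with $K$ arms: a learner who does not know the complexity of the problem loses a factor $\log K$ in its error exponent. Their proof compares one base problem with a range of alternatives of different complexities. Each alternative claims a share of the budget on the base problem, and the sum $h^*$ of these claims bounds the price of adaptation from below.

They regard their problem as the simplest case of stochastic non-convex optimization, and they compare their $\log K$ with the price of adaptation in non-parametric statistics~\cite{LS97}. For passive observations, that theory is exact: the price is known together with its constant. We ask for an exact theory when the learner chooses where to sample. Which combinations of accuracy and confidence can one strategy offer, simultaneously, over a whole scale of H\"older classes? And how must it spend its budget to do so?

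We answer both questions. Let $\rho_T(\alpha,y)$ be the accuracy displayed in the abstract, and think of $yT$ as an effective budget. Suppose that we want accuracy $\rho_T(\alpha,y(\alpha,\delta))$ with probability $1-\delta$ on $\alpha$-smooth functions, for all $\alpha$ and $\delta$ at once. We prove that this is possible if and only if
$$h^*(y):=\sup_{\alpha(\cdot)\text{ non-decreasing}}\ \int_0^1 y(\alpha(\delta),\delta)\,d\delta\ \le\ 1 .$$
The functional $h^*(y)$ plays the role of the sum $h^*$ of~\cite{CL16}, and here it is also sufficient. Its form is different because one sample can serve many scales at once, so that claims add up only along monotone paths. In particular the trade-off has a direction. Asking for high confidence on rough functions conflicts with gambling on smooth ones, whereas the opposite combination can be free.

As a consequence, the adaptive minimax expected simple regret is
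$$(1+o(1))\Big(\frac{2\alpha L^{d/\alpha}}{(3\alpha+d)\kappa_\alpha}\cdot\frac{\log\log T}{T}\Big)^{\frac{\alpha}{2\alpha+d}},$$
which is $(3L\log\log T/(4T))^{1/3}$ for Lipschitz functions on $[0,1]$. A learner who explores a constant function uniformly needs $3+d/\alpha$ times more samples for this performance.

The reason is that a strategy is summarized by a martingale, namely the density of its queries on a constant function, seen at finer and finer dyadic scales. There are of order $\log T$ scales, and a non-negative martingale is almost still at most of them. At such a scale, a peak has to produce a likelihood ratio of nearly $\log T$ before it can attract additional samples. So it is found only where the density was already high enough. Conversely, a random design can realize a prescribed martingale, and a likelihood ratio slightly above $\log T$ is then sufficient.

Section~\ref{sec:set} fixes the notation and Section~\ref{sec:lit} discusses earlier work. The results are stated in Section~\ref{sec:main}, proved in Section~\ref{sec:proof} and illustrated in Section~\ref{sec:ex}.

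\section{Setting}\label{sec:set}

\paragraph{Learning setting} Let $\X=[0,1]^d$, and let $f:\X\to[0,1]$ be continuous with maximum $f^*$. At each time $t=1,\dots,T$, the learner picks $X_t\in\X$ using its past observations and some internal randomness. It observes $Y_t=f(X_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussian variables. A \textit{strategy} consists of one such rule for each budget $T$. We write $\PP_f$ and $\EE_f$ for the law of the game, and $\PP_0$ for this law when $f\equiv1/2$.

\paragraph{Objective} We treat three tasks together. The loss $\Loss_T\in[0,1]$ is any one of the following.
\begin{itemize}
\item \textit{Optimization.} The learner returns $\hat x_T\in\X$, and $\Loss_T=f^*-f(\hat x_T)$ is the simple regret.
\item \textit{Estimation.} The learner returns $\hat v_T\in[0,1]$, and $\Loss_T=|\hat v_T-f^*|$.
\item \textit{Detection.} The learner returns $\phi_T\in\{0,1\}$, subject to $\PP_f(\phi_T=1)\le1/T$ whenever $f^*\le1/2$. The loss is the height of a missed peak, $\Loss_T=(f^*-1/2)_+\mathbf 1\{\phi_T=0\}$. Our lower bounds only use that the level tends to $0$.
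\end{itemize}

\paragraph{Problem dependent complexity} For $\alpha>0$ let $k=\lceil\alpha\rceil-1$ and
$$[g]_\alpha=\sup_{x\ne x'}\frac{\|\nabla^kg(x)-\nabla^kg(x')\|}{|x-x'|^{\alpha-k}},$$
with the Euclidean norm on points and the operator norm on tensors. Let $\Sigma(\alpha,L)$ be the set of $f:\X\to[0,1]$ with $[f]_\alpha\le L$. We fix $L>0$ and $0<a<b$. About $\alpha$, the learner only knows that it lies in $[a,b]$. Let
$$\kappa_\alpha=\inf\Big\{\int_{\RR^d}g^2\ :\ [g]_\alpha\le1,\ g(0)\ge1\Big\}.$$
For $\alpha\le1$ the infimum is attained at $(1-|x|^\alpha)_+$, so $\kappa_\alpha$ is the volume of the unit ball times $2\alpha^2/((d+\alpha)(d+2\alpha))$. Throughout we write
\begin{equation}\label{eq:rho}
m=\log\log T,\qquad\gamma=2+\frac d\alpha,\qquad\rho_T(\alpha,y)=\Big(\frac{2L^{d/\alpha}m}{\kappa_\alpha\,y\,T}\Big)^{1/\gamma}.
\end{equation}
Equivalently, the height $t=\rho_T(\alpha,y)$ and the width $w=(t/L)^{1/\alpha}$ satisfy $yT\kappa_\alpha t^2w^d=2m$.

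\paragraph{Profiles} A \textit{profile} is a continuous function $y:[a,b]\times[0,1]\to[0,\infty)$ such that $y(\alpha,\delta)$ is non-decreasing in $\delta$ and positive for $\delta>0$. It is \textit{achievable} if for every $\eta>0$ there is a strategy such that
\begin{equation}\label{eq:ach}
\forall\delta\in(0,1),\qquad\limsup_{T\to\infty}\ \sup_{\alpha\in[a,b]}\ \sup_{f\in\Sigma(\alpha,L)}\PP_f\Big(\Loss_T>(1+\eta)\rho_T\big(\alpha,y(\alpha,\delta)\big)\Big)\le\delta .
\end{equation}
We define $h^*(y)=\sup\int_0^1y(\alpha(\delta),\delta)\,d\delta$, where the supremum is over the non-decreasing maps $\alpha(\cdot):[0,1]\to[a,b]$. By continuity, step paths are enough. Along a step path the integral is a sum of increments of the functions $s\mapsto\int_0^sy(\alpha,\delta)d\delta$, so telescoping gives
\begin{equation}\label{eq:tel}
h^*(y)=\int_0^1y(b,\delta)\,d\delta\qquad\text{if }\int_0^sy(\alpha,\delta)\,d\delta\text{ is non-decreasing in $\alpha$ for every }s .
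\end{equation}

\section{Literature review}\label{sec:lit}

\paragraph{Finitely many arms} The lower bound of~\cite{CL16} matches the guarantee of Successive Rejects~\cite{ABM10} up to constants in the exponent. Later work showed that no strategy matches the best static allocation on all problems~\cite{Deg23,Gol26}. The attainable exponents have been described by variational problems~\cite{KTH22}, one of which is a one-shot game that is tight up to a factor two~\cite{KJH25}. These results concern large deviations for a fixed set of arms. We keep the confidence fixed, and the resolution of the problem grows with $T$.

\paragraph{Passive non-parametric statistics} Adaptation to the smoothness costs a logarithmic factor in pointwise estimation, with a sharp constant given in~\cite{LS97}. It costs an iterated logarithm for testing in $L^2$~\cite{Spo96}. The results closest to ours in form are on testing in supremum norm~\cite{LT00,DS01}. In dimension one, the passive detection boundary is $\rho_T(\alpha,1)$ with $m$ replaced by $\log(T)/(2\alpha+1)$. The extremal problem defining $\kappa_\alpha$ comes from this literature and from optimal recovery~\cite{Don94}.

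\paragraph{Sequential designs} When the smoothness is known, the simple regret has order $T^{-\alpha/(2\alpha+d)}$ up to logarithmic factors; see~\cite{KSU08,BMSS11,WBS18}, the recent paper~\cite{PTPK26}, and~\cite{Min13} for the estimation of the maximum. Median elimination~\cite{EMM02} removes these factors at fixed confidence (Lemma~\ref{lem:me}).\footnote{A lower bound of order $(\log T/T)^{\alpha/(2\alpha+d)}$ for sequential designs is stated in~\cite{Sin21}, and it is incompatible with our upper bounds. The argument there applies Fano's inequality with the divergence from the null to the alternatives. The reverse divergence is needed, and the two differ under sequential sampling.} When the smoothness is unknown, the strategies of~\cite{GVM15,LC18,SKV19,BGV19} come within powers of $\log T$ of the rate for known smoothness. For cumulative regret the cost of adaptation is polynomial~\cite{LC18}, and the attainable exponents are described in~\cite{Had19}. Adaptive sensing is also known to remove the logarithm of the dimension from the detection and recovery of sparse or structured signals~\cite{HCN11,Cas14,CT15}. To our knowledge, none of these works gives an exact constant under unknown smoothness, the trade-off between smoothness and confidence, or the form of the optimal designs.

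\paragraph{Tools that we borrow} From~\cite{CL16} we take the idea of confronting the allocation on one base problem with alternatives of many complexities. Finding a scale at which a martingale barely moves is the energy increment argument, used for prediction in~\cite{Dru13,QV19}. Screening followed by resampling is the principle of distilled sensing~\cite{HCN11}, and running one search per scale before validating the candidates is done in~\cite{LC18,SKV19}. Our designs are relatives of the multiplicative cascades of~\cite{KP76}.

\section{Main results}\label{sec:main}

Subsection~\ref{ss:first} gives the frontier and its consequences for the moments of the loss. Subsection~\ref{ss:tech} gives the two sharper statements from which they follow.

\subsection{First formulation of the results}\label{ss:first}

\begin{theorem}\label{thm:front}
For each of the three tasks, a profile $y$ is achievable if and only if $h^*(y)\le1$.
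\end{theorem}

Since $h^*$ is homogeneous, $h^*(y)$ is exactly the factor by which the budget has to be multiplied in order to keep the promise $y$. The impossibility holds when $L$ is known, and our strategies do not use $L$.

To describe the optimal strategies we need one more definition. Partition $\X$ into the $2^{jd}$ dyadic cubes of side $2^{-j}$, which we call the cubes of \textit{level} $j$. Let $c_j(x)$ be the one that contains $x$. The \textit{sampling density at level $j$} is
$$D_j(x)=\frac{2^{jd}}T\,\#\{t\le T:X_t\in c_j(x)\}.$$
Let $\bar\PP$ be the law under which the game is played according to $\PP_0$ and $x$ is an independent uniform point of $\X$. Under $\bar\PP$, the sequence $(D_j)_{j\ge0}$ is a non-negative martingale with mean $1$, for the filtration generated by the whole game and by $c_j(x)$.

\begin{theorem}\label{thm:mom}
Let $p>0$. For each of the three tasks,
$$\lim_{T\to\infty}\ \inf_{\mathrm{strategies}}\ \sup_{\alpha\in[a,b]}\ \sup_{f\in\Sigma(\alpha,L)}\ \frac{\EE_f\Loss_T^{\,p}}{\rho_T(\alpha,1+\gamma/p)^p}=1 .$$
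Moreover, consider any strategy for which the double supremum tends to $1$. Let $\alpha\in(a,b)$ and let $j_T/\log_2T\to1/(2\alpha+d)$. Then under $\bar\PP$,
$$D_{j_T}\ \longrightarrow\ (1+\gamma/p)\,U^{\gamma/p}\quad\text{in distribution},$$
where $U$ is uniform on $[0,1]$.
\end{theorem}

The normalization does not depend on $a$ and $b$. The whole price is therefore paid on arbitrarily short intervals of exponents, and one strategy is optimal on all subintervals of $[a,b]$ together. The limit law is not degenerate and depends on $\alpha$. So an optimal learner has to break the symmetry of a constant function again and again, across all the relevant scales. The law also depends on $p$, so no strategy is optimal for two different moments.

\subsection{Technical and stronger formulation of the results}\label{ss:tech}

The first statement applies to an arbitrary strategy. It says that a peak is missed wherever the sampling density under $\PP_0$ is too low, although the learner is free to react to its observations.

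\begin{theorem}\label{thm:low}
Let $I\subset[a,b]$ be an interval with non-empty interior, and let $y,\eta>0$ be real numbers. For any strategy and all large $T$, there exist $\alpha\in I$, a level $j=(1+o(1))\log_2(T)/(2\alpha+d)$, and functions $(f_z)_{z\in\X}$ in $\Sigma(\alpha,L)$ with $f_z^*\ge1/2+\rho_T(\alpha,(1+\eta)y)$, such that for every event $E$
\begin{equation}\label{eq:low1}
\int_\X\PP_{f_z}(E)\,dz\ \ge\ \bar\PP(D_j\le y)-\PP_0(E^c)-o(1),
\end{equation}
and such that, if the learner returns a point $\hat x_T$,
\begin{equation}\label{eq:low2}
\int_\X\PP_{f_z}\big(f_z(\hat x_T)=1/2\big)\,dz\ \ge\ \bar\PP(D_j\le y)-o(1).
\end{equation}
The $o(1)$ terms depend neither on the strategy nor on $E$.
\end{theorem}

The second statement says that the loss of our strategy is essentially all or nothing. The strategy reaches the level of the background of $f$, and it finds the top with the promised probability if the top stands high enough above this background.

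\begin{theorem}\label{thm:up}
Let $y$ be a profile with $h^*(y)\le1$, and let $\eta>0$. There exist a strategy and deterministic numbers $\Delta=\Delta_T(\alpha,f)\ge0$ such that the following holds for the three losses, uniformly over $\alpha\in[a,b]$ and $f\in\Sigma(\alpha,L)$. Write $\omega=\rho_T(\alpha,1)/\log m$.
\begin{itemize}
\item[(i)] $\PP_f(\Loss_T>\Delta+\omega)=o(1)$.
\item[(ii)] For each fixed $\delta\in(0,1)$, if $\Delta\ge(1+\eta)\rho_T(\alpha,y(\alpha,\delta))$ then $\PP_f(\Loss_T>\omega)\le\delta+o(1)$.
\end{itemize}
\end{theorem}

\section{Proof of the theorems}\label{sec:proof}

The letters $C$ and $c_0$ denote positive constants. They may depend on $a,b,d,L$ and on the fixed parameters of the statement at hand, but not on $T$, $\alpha$ or $f$. Inequalities are meant for $T$ large, and ``with high probability'' means with probability $1-o(1)$. We write $|A|$ for the volume of a cube $A$. By Taylor's formula, $g$ differs from its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at $x_0$ by at most $[g]_\alpha|x-x_0|^\alpha$.

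\subsection{The extremal problem}

For an integer $\ell$, let $\mathcal A_\ell$ be the tiling of $[-\ell,\ell]^d$ by cubes of side $1/\ell$, and let $\mathcal E_\ell(g)=\sum_{A\in\mathcal A_\ell}|A|\min_Ag^2$.

\begin{lemma}\label{lem:ext}
Let $\zeta\in(0,1)$.
\begin{itemize}
\item[(a)] On $[a,b]$, $\kappa_\alpha$ is bounded away from $0$ and $\infty$.
\item[(b)] For each non-integer $\alpha_0\in(a,b)$ there is a smooth, compactly supported $\psi$ with $\psi(0)\ge1$, such that $[\psi]_\alpha\le1$ and $\int\psi^2\le(1+\zeta)\kappa_\alpha$ for all $\alpha$ near $\alpha_0$.
\item[(c)] There is an $\ell$ such that $\mathcal E_\ell(g)\ge(1-\zeta)\kappa_\alpha$ for all $\alpha\in[a,b]$ and all $g:[-\ell,\ell]^d\to\RR$ with $[g]_\alpha\le1$ and $g(0)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s\in[0,1]$ write $N_s(F)=\sup_{x\ne x'}\|F(x)-F(x')\|/|x-x'|^s$. Note that $N_s(F)\le\max(2\|F\|_\infty,\|\nabla F\|_\infty)$. Hence a sufficiently dilated smooth bump is admissible for all $\alpha\in[a,b]$, and $\sup\kappa_\alpha<\infty$.

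Consider functions $g_\ell$ on $[-\ell,\ell]^d$ and exponents $\alpha_\ell\in[a,b]$ such that $[g_\ell]_{\alpha_\ell}\le1$, $g_\ell(0)\ge1$, and $\mathcal E_\ell(g_\ell)$ is bounded as $\ell\to\infty$. Along a subsequence, $\alpha_\ell=k+s_\ell$ with a fixed integer $k$ and $s_\ell\in(0,1]$, and $s_\ell\to s\in[0,1]$, and $\mathcal E_\ell(g_\ell)\to\mathcal E$.

\textit{Claim.} We have $\mathcal E>0$. For every $\zeta>0$ there is a smooth, compactly supported $\psi$ with $\psi(0)\ge1$ and $\int\psi^2\le(1+\zeta)\mathcal E$, such that $[\psi]_{k+s'}\le1$ for all $s'\in(0,1]$ near $s$.

The Taylor polynomials $P_\ell$ of $g_\ell$ at $0$ are bounded. Otherwise a subsequence of $g_\ell/\|P_\ell\|$ would converge uniformly on $[-1,1]^d$ to a non-zero polynomial, and $\mathcal E_\ell(g_\ell)$ would be unbounded. So the derivatives of $g_\ell$ of order at most $k$ are locally bounded, uniformly in $\ell$. The $g_\ell$ are thus locally equicontinuous (for $k=0$, because $\alpha_\ell\ge a$). A subsequence converges locally uniformly to a continuous $g$ with $g(0)\ge1$. Convergence of the Riemann sums on each fixed cube gives $0<\int g^2\le\mathcal E$.

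Let $\varepsilon>0$. Let $\tilde g=g*\varphi$, where $\varphi$ is a smooth probability density supported close enough to $0$ that $\tilde g(0)\ge1-\varepsilon$. Then $\int\tilde g^2\le\mathcal E$. Also $N_s(\nabla^k\tilde g)\le1$, because $\nabla^k(g_\ell*\varphi)\to\nabla^k\tilde g$ pointwise. Since $g\in L^2$, the function $\tilde g$ and all its derivatives vanish at infinity. Multiply $\tilde g$ by a smooth cut-off with values in $[0,1]$, dilated so as to equal $1$ on a large ball. The product $\bar g$ is then uniformly close to $\tilde g$, together with its derivatives of order at most $k+1$, so we may assume $N_s(\nabla^k\bar g)\le1+\varepsilon$. The map $s'\mapsto N_{s'}(\nabla^k\bar g)$ is finite and convex on $[0,1]$, hence upper semi-continuous, so it is at most $1+2\varepsilon$ near $s$. Take $\psi(x)=\bar g(x/r)/(1-\varepsilon)$ with $r^{a/2}=(1+2\varepsilon)/(1-\varepsilon)$. For $\varepsilon$ small, this proves the claim.

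For (a), apply the claim to near minimizers along a sequence with $\kappa_{\alpha_\ell}\to\inf\kappa_\alpha$. For (b), apply it with $\zeta/2$ to near minimizers along a sequence $\alpha_\ell\to\alpha_0$ with $\kappa_{\alpha_\ell}\to\lim_{r\to0}\inf_{|\alpha-\alpha_0|<r}\kappa_\alpha$. If (c) failed for every $\ell$, the claim applied to the counterexamples would give $\kappa_{\alpha_\ell}\le(1+\zeta)\mathcal E$ for large $\ell$ in the subsequence. Then $0<\mathcal E\le(1-\zeta^2)\mathcal E$, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Define $\zeta$ by $(1+\zeta)^4=1+\eta$. Shrinking $I$, we may assume that one function $\psi$ satisfies Lemma~\ref{lem:ext}(b) for all $\alpha\in I$. For $\alpha\in I$ and $z\in\X$, set
$$\epsilon=\rho_T(\alpha,(1+\eta)y),\qquad w=(\epsilon/L)^{1/\alpha},\qquad\psi_z(x)=\epsilon\,\psi\Big(\frac{x-z}w\Big),\qquad f_z=\frac12+\psi_z .$$
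Then $f_z\in\Sigma(\alpha,L)$ and $f_z^*\ge f_z(z)\ge1/2+\epsilon$. It remains to choose $\alpha$.

\paragraph{Step 1: A scale at which the martingale is almost still} Let $q=\lceil4m\rceil$. To each $\alpha$ we attach the levels $j=\lfloor\log_2(1/w)\rfloor-q$ and $j'=j+2q$. We have $\log_2(1/w)=\log_2(T)/(2\alpha+d)+O(\log m)$. So there are $M\ge c_0e^m/m$ values of $\alpha\in I$ whose windows $[j,j']$ are disjoint.

The function $\Phi(u)=1/(1+u)$ is convex, so $\bar\EE\Phi(D_i)$ is non-decreasing in $i$. It also lies in $[0,1]$. Hence one of the $M$ windows satisfies $\bar\EE\Phi(D_{j'})-\bar\EE\Phi(D_j)\le1/M$. We fix this window and the corresponding $\alpha$. Let
$$B(u,v)=\Phi(u)-\Phi(v)-\Phi'(v)(u-v)=\frac{(u-v)^2}{(1+u)(1+v)^2}.$$
By the martingale property,
\begin{equation}\label{eq:energy}
\bar\EE\,B(D_{j'},D_j)\le1/M .
\end{equation}

\paragraph{Step 2: Under $\PP_0$, few locations attract additional samples} Let $K_z(t)=\frac12\sum_{s\le t}\psi_z(X_s)^2$ and $\tau=m/(1+\zeta)$. Consider the event
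$$\mathcal B_z=\{K_z(T)\ge\tau\}\cap\{D_j(z)\le y\}.$$
Let $\varphi_z(x)=\frac12\sup\{\psi_z(x')^2:|x'-x|_\infty\le2^{-j'}\}$. The functions $\varphi_z$ are translates of each other. Since $2^{-j'}=o(w)$, Equation~\eqref{eq:rho} gives
$$T\int_{\RR^d}\varphi_z=(1+o(1))\frac{T\epsilon^2w^d}2\int\psi^2\le\frac m{(1+\zeta)^2y}.$$
Call $z$ \textit{interior} if the support of $\varphi_z$ is contained in $c_j(z)$. Since $w=o(2^{-j})$, the interior points have measure $1-o(1)$. For such $z$, let $\bar D(z)=\int\varphi_zD_{j'}/\int\varphi_z$. Summing over the cubes of level $j'$ gives $K_z(T)\le T\int\varphi_zD_{j'}$. So on $\mathcal B_z$ we have $\bar D(z)\ge(1+\zeta)y$, and therefore
$$B(\bar D(z),D_j(z))\ge B((1+\zeta)y,y)>0.$$
On the other hand, $B$ is convex in its first argument and $D_j$ is constant on the support of $\varphi_z$. By Jensen's inequality, $B(\bar D(z),D_j(z))\le\int\varphi_zB(D_{j'},D_j)/\int\varphi_z$. We integrate over the interior $z$, take expectations, and use~\eqref{eq:energy}. This gives
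\begin{equation}\label{eq:rare}
\int_{\text{interior}}\PP_0(\mathcal B_z)\,dz\le C/M\le Cme^{-m}.
\end{equation}

\paragraph{Step 3: A stopped change of measure} Let $g_{z,t}=\psi_z(X_t)\mathbf 1\{K_z(t)<\tau\}$. This quantity is known before $Y_t$ is observed, and $\frac12\sum_tg_{z,t}^2\le\tau$. Let $\QQ_z$ be the law of the game in which $Y_t=1/2+g_{z,t}+\xi_t$. In words, the peak is switched off once it has been sampled enough. The laws $\QQ_z$ and $\PP_{f_z}$ coincide on the event $\{K_z(T)<\tau\}$. The likelihood ratio is
$$\Lambda_z=\frac{d\QQ_z}{d\PP_0}=\exp\Big(\sum_tg_{z,t}\big(Y_t-\tfrac12\big)-\frac12\sum_tg_{z,t}^2\Big).$$
Under $\QQ_z$ we have $\log\Lambda_z\le\tau+\sum_tg_{z,t}\xi_t$, and the last sum is centered with variance at most $2\tau$. By Chebyshev's inequality, every event $F$ satisfies
\begin{equation}\label{eq:cm}
\QQ_z(F)\le e^{\tau+m^{2/3}}\PP_0(F)+2m^{-1/3}.
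\end{equation}
We apply this to $\mathcal B_z$, using~\eqref{eq:rare} and $\tau=m/(1+\zeta)$. We also apply it to $\{\psi_z(\hat x_T)\neq0\}$, using $\int\PP_0(\psi_z(\hat x_T)\ne0)dz\le Cw^d$. We obtain
\begin{equation}\label{eq:small}
\int_\X\QQ_z(\mathcal B_z)\,dz=o(1),\qquad\int_\X\QQ_z\big(\psi_z(\hat x_T)\ne0\big)\,dz=o(1).
\end{equation}

\paragraph{Step 4: The stopped peak is invisible at level $j$} For a cube $c$ of level $j$, let $\QQ_c=|c|^{-1}\int_c\QQ_z\,dz$. The product $\Lambda_z\Lambda_{z'}$ equals $\exp(\sum_tg_{z,t}g_{z',t})$ times the likelihood ratio of the drift $g_{z,t}+g_{z',t}$. Therefore $\EE_0\Lambda_z\Lambda_{z'}\le e^{2\tau}$, and $\EE_0\Lambda_z\Lambda_{z'}=1$ if $\psi_z$ and $\psi_{z'}$ have disjoint supports. It follows that
$$\chi^2(\QQ_c,\PP_0)\le Ce^{2\tau}(w2^j)^d\le Ce^{2m}2^{-4m}=o(1).$$
So $\QQ_c$ and $\PP_0$ are $o(1)$ apart in total variation, uniformly in $c$.

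\paragraph{Step 5: Conclusion} The event $\{D_j(z)\le y\}$ depends on $z$ only through $c_j(z)$. By~\eqref{eq:small} and then Step 4,
$$\int\QQ_z\big(E,\ K_z(T)<\tau\big)dz\ge\int\QQ_z\big(E,\ D_j(z)\le y\big)dz-o(1)\ge\bar\PP(D_j\le y)-\PP_0(E^c)-o(1).$$
On the left we may replace $\QQ_z$ by $\PP_{f_z}$, which proves~\eqref{eq:low1}. For~\eqref{eq:low2}, let $E$ be the sure event, and remove the event $\{\psi_z(\hat x_T)\ne0\}$ by~\eqref{eq:small} before replacing $\QQ_z$ by $\PP_{f_z}$. \qed

\subsection{Proof of Theorem~\ref{thm:up}}

Fix $\zeta\in(0,1/10)$ such that
\begin{equation}\label{eq:zeta}
(1-5\zeta)(1-\zeta)(1+\eta/2)^2\ge(1+3\zeta)^2,
\end{equation}
and let $\ell$ be given by Lemma~\ref{lem:ext}(c). We use the notation
$$\mathcal J=\Big\{j\in\mathbb N:\frac{\log_2T}{4b+d}\le j\le\frac{\log_2T}{a+d}\Big\},\qquad N_j=2^{jd},\qquad\epsilon_j=\sqrt{N_j/T}.$$
Note that $T^{c_0}\le N_j\le T^{1-c_0}$ for $j\in\mathcal J$. To obtain uniformity, it is enough to argue along an arbitrary sequence $(\alpha,f)=(\alpha_T,f_T)$.

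\paragraph{Step 1: A cascade design} This is the only place where we use $h^*(y)\le1$.

\begin{lemma}\label{lem:des}
There is a random finite set $\Z\subset\X$, which does not depend on $f$, with the following properties.
\begin{itemize}
\item[(a)] With high probability, $\#\Z\le(1-\zeta)T$, and for all $j\in\mathcal J$ every cube of level $j$ contains at most $CT/N_j$ points of $\Z$.
\item[(b)] Let $\delta\in(0,1)$. Consider deterministic sequences $\alpha\in[a,b]$, $w=T^{-1/(2\alpha+d)+o(1)}$ and $x$ such that $x+w[-\ell,\ell]^d\subset\X$. With probability at least $1-\delta-o(1)$,
$$\forall A\in\mathcal A_\ell,\qquad\#\big(\Z\cap(x+wA)\big)\ge(1-5\zeta)\,y(\alpha,\delta)\,Tw^d|A| .$$
\end{itemize}
\end{lemma}

\begin{proof}
\textit{The martingale.} Choose $n$ such that $y$ varies by at most $\zeta$ when $\alpha$ moves by at most $2(b-a)/n$ and $\delta$ by at most $1/n$. Let $\alpha_i=a+i(b-a)/n$. For $1\le i,l\le n$, let $z_i(l)=y(\alpha_i,l/n)+\zeta$. Set $\Gamma_0\equiv0$, $\Gamma_i(0)=0$ and
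$$\Gamma_i(l)=\max\{\Gamma_{i-1}(l),\ \Gamma_i(l-1)+z_i(l)\},\qquad u_i(l)=\Gamma_i(l)-\Gamma_i(l-1)\ge z_i(l).$$
Unrolling the recursion, $\Gamma_n(n)\le\sum_lz_{i_l}(l)$ for some $i_1\le\dots\le i_n$. Therefore $\Gamma_n(n)\le n(h^*(y)+2\zeta)\le n(1+2\zeta)$.

Each $u_i$ is non-decreasing in $l$. We check this by induction on $i$, starting from $u_0\equiv0$. If $u_i(l)=z_i(l)$, then $u_i(l)\le z_i(l+1)\le u_i(l+1)$. Otherwise $\Gamma_i(l)=\Gamma_{i-1}(l)$, and since $\Gamma_i\ge\Gamma_{i-1}$ we get $u_i(l)\le u_{i-1}(l)\le u_{i-1}(l+1)\le u_i(l+1)$.

Now increase the last coordinate of each $u_i$, $1\le i\le n$, so that its coordinates sum to $n(1+2\zeta)$. These vectors are sorted and have the same sum, and the sum of their $l$ smallest coordinates is non-decreasing in $i$. By the majorization theorem of Hardy, Littlewood and P\'olya~\cite{HLP}, this implies that $u_{i+1}=W_iu_i$ for some doubly stochastic matrix $W_i$.

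\textit{The design.} Draw independently $J$ uniform on $\{0,\dots,\lfloor\sqrt{\log T}\rfloor\}$ and $V$ uniform on $\X$. Let
$$h_0=0,\qquad h_i=2^{-\lfloor\log_2(T)/(2\alpha_i+d)\rfloor-J}\ \ (1\le i<n),\qquad h_n=2^{-\lfloor\log_2(T)/(4b+d)\rfloor}.$$
The cubes of \textit{generation} $i$ are those of the grid $V+h_i\mathbb Z^d$. These grids are nested, and generation $n$ is the coarsest. The cubes of generation $n$ receive independent uniform labels in $\{1,\dots,n\}$. Then, for $i=n-1,\dots,1$ and independently across cubes, a cube of generation $i$ whose parent has label $l$ receives label $l'$ with probability $W_i(l,l')$. Every label is uniformly distributed. Let $\lambda_i(x)$ be the value of $u_i$ at the label of the cube of generation $i$ that contains $x$. Given $J$, $V$ and the labels of generations $i,\dots,n$, the mean of $\lambda_1(x)$ is $\lambda_i(x)$. Finally, given $\lambda_1$, let $\Z$ be a Poisson process on $\X$ with intensity $(1-4\zeta)T\lambda_1$.

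\textit{Property (a).} Given $J$ and $V$, the number $\#\Z$ has mean $(1-4\zeta)(1+2\zeta)T\le(1-2\zeta)T$ and variance at most $C(T+T^2h_n^d)=o(T^2)$. This gives the first claim. The second follows from $\lambda_1\le C$, the Poisson tail bound and a union bound, because $T/N_j\ge T^{c_0}$.

\textit{Property (b).} By the choice of $J$, with probability $1-O(m/\sqrt{\log T})$ there is an $i\in\{1,\dots,n\}$ with $h_{i-1}\log T\le w\le h_i/\log T$. Then $|\alpha-\alpha_i|\le(b-a)/n+o(1)$. By the choice of $V$, with high probability $x+w[-\ell,\ell]^d$ lies in a single cube of generation $i$. Given $J$ and $V$, the label $l$ of this cube satisfies $l/n\ge\delta$ with probability at least $1-\delta$. In that case $u_i(l)\ge y(\alpha_i,\delta)+\zeta\ge y(\alpha,\delta)$. Given also the labels of generations $i,\dots,n$, the count in $x+wA$ has mean $(1-4\zeta)u_i(l)Tw^d|A|$. Its variance is at most $C(Tw^d+T^2w^dh_{i-1}^d)=o((Tw^d)^2)$, because distinct cubes of generation $i-1$ evolve independently. Since $u_i(l)\ge\zeta$, Chebyshev's inequality concludes the proof.
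\end{proof}

\paragraph{Step 2: Three subroutines} \textit{Interpolation.} For a cube $c$ of side $h$, let $\mathcal I_cf$ be the tensor product Lagrange interpolant of $f$, of degree $\lceil b\rceil$ in each variable, on the regular grid of $c$. This operator has bounded norm and reproduces the Taylor polynomials of $f$. So $\sup_c|\mathcal I_cf-f|\le Ch^\alpha$. Let $\varepsilon\le1$ and $\beta\le1/2$. Averaging $C\varepsilon^{-2}\log(1/\beta)$ fresh observations at each node gives a polynomial $\hat f_c$ such that $\sup_c|\hat f_c-\mathcal I_cf|\le\varepsilon$ with probability at least $1-\beta$. We call it an $(\varepsilon,\beta)$-estimate on $c$.

\textit{Search.} The next lemma is the median elimination of~\cite{EMM02}, applied to cubes.

\begin{lemma}\label{lem:me}
Let $\mathcal C$ be a family of cubes of side $h$, and let $\varepsilon\le1$ and $\beta\le1/2$. With at most $C\,\#\mathcal C\,\varepsilon^{-2}\log(1/\beta)$ samples, and without knowing $\alpha$ or $L$, one can return a point $x$ such that $f(x)\ge\max_{c\in\mathcal C}\max_cf-\varepsilon-Ch^\alpha$ with probability at least $1-\beta$.
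\end{lemma}

\begin{proof}
Call $\max_c\mathcal I_cf$ the value of $c$. In round $i=1,2,\dots$, compute an $(\varepsilon_i,\beta_i)$-estimate on every surviving cube, with $\varepsilon_i=(4/5)^i\varepsilon/10$ and $\beta_i=2^{-i}\beta/4$. Keep the half, rounded up, with the largest $\max_c\hat f_c$. By Markov's inequality, with probability at least $1-3\beta_i$ the estimate of the best survivor is accurate and fewer than half of the estimates are inaccurate. Then the best value decreases by at most $2\varepsilon_i$. When one cube is left, return a maximizer of an $(\varepsilon/10,\beta/4)$-estimate on it. The errors sum to at most $\varepsilon$, apart from the interpolation error, and the failure probabilities sum to at most $\beta$. Round $i$ costs at most $C\,\#\mathcal C\,\varepsilon^{-2}(25/32)^i(i+\log(1/\beta))$ samples.
\end{proof}

Let $R=\log m$ and $S=\lceil R^{2+d/a}\rceil$. To \textit{search} a family of cubes of level $j$ \textit{with accuracy} $\varepsilon$ means to split each of them into $S^d$ equal subcubes, and to apply Lemma~\ref{lem:me} with $\beta=1/R$.

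\textit{Selection.} Given $O(\log^4T)$ candidate points, sample each of them $\lfloor T/\log^5T\rfloor$ times, at a total cost $o(T)$. Let $\hat x_T$ be the candidate with the best empirical mean, and let $\hat v_T$ be this mean, clipped to $[0,1]$. Let $\phi_T=\mathbf 1\{\hat v_T>1/2+\nu\}$, where $\nu=T^{-1/2}\log^4T$. All the empirical means are $\nu$-accurate, except on an event whose probability is smaller than any power of $1/T$. So $\phi_T$ has the required level. Outside that event, each of the three losses is at most the smallest simple regret of a candidate, plus $2\nu$. Since $\nu=o(\omega)$, we only have to produce one good candidate.

\paragraph{Step 3: The strategy} A cube $c$ of level $j$ is \textit{inner} if it does not touch the boundary of $\X$. We then write $c^+\subset\X$ for the concentric cube of triple side. Maxima over cubes are taken over their closures. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$. Below, $k$ ranges over $0,\dots,\lceil b\rceil-1$ and $j$ ranges over $\mathcal J$.

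\begin{enumerate}
\item \textit{Screening.} Draw $\Z$. If $\#\Z>(1-\zeta)T$, go to item 5 with one arbitrary candidate. Otherwise sample each point of $\Z$ once. For each $k$, $j$ and each inner cube $c$ of level $j$, view functions as vectors indexed by $\Z\cap c^+$, with Euclidean norm $\|\cdot\|$. Let $Y=f+\xi$ be the vector of observations. Let $\Pi$ be the orthogonal projection onto the functions that belong to $\mathcal P_k$ on each of the $(3S)^d$ equal subcubes of $c^+$. With $\inf\emptyset=+\infty$, the \textit{score} of $c$ is
$$s(c)=\inf\Big\{\max_cP\ :\ P\in\mathcal P_k,\ \|\Pi Y-P\|\le(1+2\zeta)\sqrt{2m}\Big\}.$$
\item \textit{Shortlists.} For each $k$ and $j$, take the $\lceil N_j(\log T)^{-1-\zeta}\rceil$ inner cubes with the highest scores, and all the cubes of level $j$ that are not inner. Search this shortlist with accuracy $\epsilon_j$. The result is a candidate.
\item \textit{Probes.} For each $j$, draw $\lceil\log^3T\rceil$ inner cubes independently and uniformly. For each such $c$, split $c^+$ into $(3\lceil\log T\rceil)^d$ equal subcubes, and compute an $(\epsilon_j,1/T)$-estimate on each. This gives a piecewise polynomial $\hat f$ on $c^+$. A maximizer of $\hat f$ on $c$ is a candidate. Say that $j$ is \textit{$k$-rough} if $\inf_{P\in\mathcal P_k}\sup_{c^+}|\hat f-P|>3\epsilon_j$ for one of the drawn cubes.
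\item \textit{Full searches.} For each $k$, let $\hat\jmath$ be the largest $k$-rough level, if there is one. Search all the cubes of level $\hat\jmath$ with accuracy $S^d\epsilon_{\hat\jmath}$. The result is a candidate.
\item Apply the selection subroutine to the candidates.
\end{enumerate}
Item 2 costs at most $CT(\log T)^{-\zeta}S^d\log R$ samples. Item 3 costs at most $T^{1-c_0}(\log T)^C$, and item 4 at most $CTS^{-d}\log R$. All three are $o(T)$, so the budget is respected. Any remaining queries are made arbitrarily and ignored.

The scores are informative when $f$ is close to a polynomial on most cubes. Items 3 and 4 cover the opposite case, in which the roughness of $f$ reveals a suitable scale.

\paragraph{Step 4: The background, and the proof of (i)} From now on, let $k=\lceil\alpha\rceil-1$, $\rho=\rho_T(\alpha,1)$ and $w=(\rho/L)^{1/\alpha}$. Let $j\in\mathcal J$ be the level with $Rw\le2^{-j}<2Rw$. By~\eqref{eq:rho} and Lemma~\ref{lem:ext}(a),
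\begin{equation}\label{eq:orders}
\frac{c_0\,\rho}{\sqrt{mR^d}}\le\epsilon_j\le\frac{C\rho}{\sqrt{mR^d}}=o(\omega),\qquad\Big(\frac{2^{-j}}S\Big)^\alpha\le C\rho R^{-d-a}=o(\omega).
\end{equation}
Let $f^\circ$ be the $\lceil N_j/\log^2T\rceil$-th largest of the numbers $\max_cf$, over the inner cubes $c$ of level $j$. We define $\Delta=f^*-f^\circ$.

At every level $i\ge j$, the interpolation error of the probes is at most $C\rho(R/\log T)^a\le\epsilon_j\le\epsilon_i$. So with high probability,
\begin{equation}\label{eq:probe}
\sup_{c^+}|\hat f-f|\le2\epsilon_i\quad\text{for all drawn cubes $c$ of all levels }i\ge j .
\end{equation}
Also, a given family of at least $N_j/\log^2T$ inner cubes of level $j$ contains a drawn cube with probability at least $1-1/T$. Hence, with high probability, some candidate has value at least $f^\circ-4\epsilon_j$. This proves (i).

\paragraph{Step 5: The case of a rough function} Call an inner cube $c$ of level $j$ \textit{flat} if $\sup_{c^+}|f-P|\le5\epsilon_j$ for some $P\in\mathcal P_k$. Suppose that at least $N_j/\log^2T$ inner cubes are not flat. With high probability one of them is drawn and~\eqref{eq:probe} holds, so $j$ is $k$-rough and $\hat\jmath\ge j$. By~\eqref{eq:probe} again, $f$ is at distance more than $\epsilon_{\hat\jmath}$ from $\mathcal P_k$ on $c^+$, for some cube $c$ of level $\hat\jmath$. Taylor's formula then gives $\epsilon_{\hat\jmath}\le C2^{-\hat\jmath\alpha}=C(T\epsilon_{\hat\jmath}^2)^{-\alpha/d}$, that is,
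$$\epsilon_{\hat\jmath}\le CT^{-1/\gamma}\le C\rho\,m^{-1/\gamma}.$$
With high probability, the candidate of item 4 therefore has simple regret at most $CS^d\rho m^{-1/\gamma}+C(2^{-j}/S)^\alpha=o(\omega)$. This proves (ii) in this case. In the last two steps we assume that fewer than $N_j/\log^2T$ inner cubes are not flat.

\paragraph{Step 6: Few cubes have a high score} We work on the event of Lemma~\ref{lem:des}(a). Call an inner cube of level $j$ \textit{noisy} if $\|\Pi\xi\|>(1+\zeta)\sqrt{2m}$. Given $\Z$, the variable $\|\Pi\xi\|^2$ is chi-squared with at most $CS^d=o(m)$ degrees of freedom. By Gaussian concentration, a cube is noisy with probability at most
$$\exp\big(-((1+\zeta)^2-o(1))m\big)\le(\log T)^{-1-2\zeta}.$$
If $c$ is flat, with polynomial $P$, and not noisy, then
$$\|\Pi Y-P\|\le\|f-P\|+\|\Pi\xi\|\le C\epsilon_j\sqrt{T/N_j}+(1+\zeta)\sqrt{2m}\le(1+2\zeta)\sqrt{2m},$$
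and so $s(c)\le\max_cf+5\epsilon_j$. A cube with $s(c)>f^\circ+5\epsilon_j$ is thus noisy, or not flat, or has $\max_cf>f^\circ$. There are at most $2N_j/\log^2T$ cubes of the last two kinds. By Markov's inequality, with high probability there are at most $N_j(\log T)^{-1-\zeta}$ such cubes in total. Then every inner cube with $s(c)>f^\circ+5\epsilon_j$ is on the shortlist.

\paragraph{Step 7: The peak has a high score} Assume that $\Delta\ge(1+\eta)\rho_T(\alpha,y(\alpha,\delta))$. Let $x^*$ be a maximizer of $f$, and let $c=c_j(x^*)$. By Lemma~\ref{lem:me} and~\eqref{eq:orders}, it is enough to show that $c$ is on the shortlist with probability at least $1-\delta-o(1)$. This is automatic if $c$ is not inner, so assume that it is. Let
$$t=(1+\eta/2)\rho_T(\alpha,y(\alpha,\delta)),\qquad w'=(t/L)^{1/\alpha}.$$
As $w'$ has the same order as $w$ and $R\to\infty$, we have $x^*+w'[-\ell,\ell]^d\subset c^+$. With probability at least $1-\delta-o(1)$, the conclusion of Lemma~\ref{lem:des}(b) holds for $x^*$ and $w'$. We work on this event.

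Let $P\in\mathcal P_k$ satisfy $\max_cP\le f^*-t$. The function $g(x)=(f-P)(x^*+w'x)/t$ has $g(0)\ge1$. It also has $[g]_\alpha\le1$, because $[P]_\alpha=0$. By Lemma~\ref{lem:ext}(c), Equations~\eqref{eq:rho} and~\eqref{eq:zeta}, and $\gamma\ge2$,
\begin{align*}
\|f-P\|^2&\ge(1-5\zeta)\,y(\alpha,\delta)\,T(w')^d\,t^2\,\mathcal E_\ell(g)\\
&\ge(1-5\zeta)(1-\zeta)(1+\eta/2)^\gamma\,2m\ \ge\ (1+3\zeta)^2\,2m .
\end{align*}
By Taylor's formula on the subcubes and~\eqref{eq:orders}, $\|f-\Pi f\|\le C\epsilon_j^{-1}\rho R^{-d-a}=o(\sqrt m)$. Since $\EE\|\Pi\xi\|^2\le CS^d$, we also have $\|\Pi\xi\|\le m^{1/4}$ with high probability. Then, for all such $P$ at once,
$$\|\Pi Y-P\|\ge\|f-P\|-\|f-\Pi f\|-\|\Pi\xi\|>(1+2\zeta)\sqrt{2m}.$$
It follows that $s(c)\ge f^*-t\ge f^\circ+\frac\eta2\rho_T(\alpha,y(\alpha,\delta))>f^\circ+5\epsilon_j$. By Step 6, $c$ is on the shortlist. This proves (ii). \qed

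\subsection{Proof of Theorem~\ref{thm:front}}\label{ss:front}

\paragraph{Sufficiency} Take the strategy of Theorem~\ref{thm:up} and fix $\delta$. If $\Delta\ge(1+\eta)\rho_T(\alpha,y(\alpha,\delta))$ we use (ii), and otherwise we use (i). Since $\omega=o(\rho_T(\alpha,y(\alpha,\delta)))$, this gives~\eqref{eq:ach} with $2\eta$ in place of $\eta$.

\paragraph{Necessity} Let $G_j(s)$ be the integral over $[0,s]$ of the quantile function of $D_j$ under $\bar\PP$. We have
$$G_j(s)=\sup_{u\ge0}\big\{su-\bar\EE(u-D_j)_+\big\}.$$
By Jensen's inequality and the martingale property, $G_j(s)$ is non-increasing in $j$. Also $G_j\ge0$ and $G_j(1)=1$.

Fix $\theta\in(0,1)$. Take $\eta$ so small that $((1+\eta)\theta)^{-1/\gamma}\ge1+3\eta$ for all $\alpha\in[a,b]$, and consider a strategy that satisfies~\eqref{eq:ach}. Let $0<\delta_1<\dots<\delta_{n+1}\le1$. Let $I_1,\dots,I_n$ be disjoint closed subintervals of $[a,b)$ with non-empty interiors, numbered from left to right. Set $y_i=\min_{\alpha\in I_i}y(\alpha,\delta_i)$.

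Apply Theorem~\ref{thm:low} to $I_i$ and $\theta y_i$. We get an exponent $\alpha\in I_i$, a level $j_i$, and functions with $f_z^*\ge1/2+(1+3\eta)\rho_T(\alpha,y_i)$. For these functions, the loss exceeds $(1+\eta)\rho_T(\alpha,y(\alpha,\delta_i))$ on the following events.
\begin{itemize}
\item In optimization, on $\{f_z(\hat x_T)=1/2\}$.
\item In detection, on $E=\{\phi_T=0\}$. Here $\PP_0(E^c)\to0$ by the constraint on the level.
\item In estimation, on $E=\{\hat v_T\le1/2+\eta\rho_T(\alpha,y_i)\}$. Here $\PP_0(E^c)\to0$ by~\eqref{eq:ach} with arbitrarily small $\delta$, because the constant function is in $\Sigma(b,L)$ and $\rho_T(b,1)=o(\rho_T(\alpha,1))$.
\end{itemize}
In all three cases, \eqref{eq:ach} and Theorem~\ref{thm:low} give $\bar\PP(D_{j_i}\le\theta y_i)\le\delta_i+o(1)$. Therefore
$$G_{j_i}(\delta_{i+1})-G_{j_i}(\delta_i)\ge\theta y_i(\delta_{i+1}-\delta_i)-o(1).$$
For large $T$ we have $j_1>\dots>j_n$, so $G_{j_i}\le G_{j_{i+1}}$. Summing over $i$,
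\begin{equation}\label{eq:path}
G_{j_n}(\delta_{n+1})-G_{j_1}(\delta_1)\ \ge\ \theta\sum_{i=1}^ny_i(\delta_{i+1}-\delta_i)-o(1).
\end{equation}
The left side is at most $1$. Now let $\alpha(\cdot)$ be a non-decreasing path. The function $\delta\mapsto y(\alpha(\delta),\delta)$ is bounded and has countably many discontinuities, so it is Riemann integrable. Take a fine subdivision, and short disjoint intervals $I_i$ close to $\alpha(\delta_i)$. The sum in~\eqref{eq:path} is then arbitrarily close to the integral along the path. Hence $\theta h^*(y)\le1$, and we let $\theta\to1$. The same proof applies if~\eqref{eq:ach} only holds along a subsequence of budgets. \qed

\subsection{Proof of Theorem~\ref{thm:mom}}

Let $y_p(\alpha,\delta)=(1+\gamma/p)\delta^{\gamma/p}$ and $\bar\rho_T=\rho_T(\alpha,1+\gamma/p)$. Then $\rho_T(\alpha,y_p(\alpha,\delta))=\delta^{-1/p}\bar\rho_T$. The integral $\int_0^sy_p(\alpha,\delta)d\delta=s^{1+\gamma/p}$ is non-decreasing in $\alpha$, so $h^*(y_p)=1$ by~\eqref{eq:tel}.

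\paragraph{Lower bound} Suppose that the normalized risk is at most $r^p$ along a subsequence, for some $r>0$. By Markov's inequality, \eqref{eq:ach} holds along this subsequence for the profile $r^{-\gamma}y_p$ and for every $\eta$. By Subsection~\ref{ss:front} applied to a constant path, $r\ge1$.

\paragraph{Upper bound} Fix $\eta\in(0,1)$, and consider the strategy of Theorem~\ref{thm:up} for $y_p$. With any large budget $n$, its simple regret is at most $C\rho_n(\alpha,1)$ with probability at least $1/2$. Run it once with budget $T'=\lfloor(1-\eta)T\rfloor$. In addition, for each $i\le\lceil\log^2T\rceil$, run it $i$ times independently with budget $\lfloor\eta T/(4i^3)\rfloor$. These auxiliary runs cost less than $\eta T/2$. Then apply the selection subroutine to all the returned points.

For each such $i$, the smallest simple regret among the auxiliary runs exceeds $Ci^{3/2}\bar\rho_T$ with probability at most $2^{-i}$. Since $\Loss_T\le1$, all the moments of $\Loss_T/\bar\rho_T$ are bounded uniformly. So $Z_T=\big(\Loss_T/((1+\eta)\bar\rho_{T'})\big)^p$ is uniformly integrable.

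Take any sequence $(\alpha_T,f_T)$, and a subsequence along which $\Delta_{T'}/((1+\eta)\bar\rho_{T'})\to u\in[0,\infty]$. By Theorem~\ref{thm:up}(i), $Z_T\le u^p+o(1)$ with high probability. If $u\le1$, this gives $\limsup\EE Z_T\le1$. If $u>1$, then Theorem~\ref{thm:up}(ii) applies to every $\delta\in(u^{-p},1)$, and $Z_T=o(1)$ with probability at least $1-\delta-o(1)$. For finite $u$ we get $\limsup\EE Z_T\le u^p\delta$, and we let $\delta\downarrow u^{-p}$. For $u=\infty$ we get $\EE Z_T\to0$. In all cases $\limsup\EE Z_T\le1$. Finally $\bar\rho_{T'}\le(1-\eta)^{-1/2}(1+o(1))\bar\rho_T$, and $\eta$ is arbitrary.

\paragraph{The law of the sampling density} By Markov's inequality, an optimal strategy satisfies~\eqref{eq:ach} for $y_p$ and every $\eta$. So it satisfies~\eqref{eq:path} for every $\theta<1$. Fix $s\in(0,1)$.

First take a fine subdivision of $(0,s]$, with all the intervals $I_i$ slightly to the left of $\alpha$. Then $j_T<j_n$, and~\eqref{eq:path} gives $\liminf G_{j_T}(s)\ge s^{1+\gamma/p}$. Next take a fine subdivision of $[s,1]$, with all the intervals slightly to the right of $\alpha$. Then $j_T>j_1$, and~\eqref{eq:path} gives $\liminf(1-G_{j_T}(s))\ge1-s^{1+\gamma/p}$.

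Hence $G_{j_T}(s)\to s^{1+\gamma/p}$ for all $s\in(0,1)$. These functions are convex, so their derivatives converge to $(1+\gamma/p)s^{\gamma/p}$. These derivatives are the quantile functions of $D_{j_T}$. \qed

\section{Three examples}\label{sec:ex}

\paragraph{The detection boundary} Consider peaks with $f^*\ge1/2+\rho_T(\alpha,y)$, for a fixed real $y>0$. The best power that can be guaranteed over all $\alpha\in[a,b]$ tends to
$$\min(1,\,1/y).$$
Indeed, Markov's inequality gives $\bar\PP(D_j\le y/(1+\eta))\ge1-(1+\eta)/y$, so Theorem~\ref{thm:low} rules out a larger power. Conversely, if $(1-\delta)y<1$, there is a profile that does not depend on $\alpha$, has integral at most $1$, and exceeds $y$ at $\delta$. The threshold for consistent detection is thus $\rho_T(\alpha,1)$. In dimension one this is the passive boundary of~\cite{LT00,DS01}, with the logarithm of the number of locations replaced by the logarithm of the number of scales.

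\paragraph{The direction of the trade-off} Let $s=(\alpha-a)/(b-a)$, and compare
$$y_1(\alpha,\delta)=s+2(1-s)\delta\qquad\text{and}\qquad y_2(\alpha,\delta)=(1-s)+2s\delta .$$
For each $\alpha$, both have integral $1$ in $\delta$. The first plays safe on smooth functions and gambles on rough ones. It has $h^*(y_1)=1$ by~\eqref{eq:tel}, so it is achievable. The second is its mirror image. The path that jumps from $a$ to $b$ at $\delta=1/2$ gives $h^*(y_2)=\int_0^1\max(1,2\delta)d\delta=5/4$, so it requires exactly $25\%$ more budget. The reason is that a design can be uneven at fine scales and even at coarse scales, but not the reverse.

\paragraph{Uniform exploration} Suppose that under $\bar\PP$ we have $D_j\to1$ in probability, uniformly over $j\in\mathcal J$. By Theorem~\ref{thm:low}, every interval of exponents contains an $\alpha$ for which the worst expected simple regret is at least $(1-o(1))\rho_T(\alpha,1)$. By Theorem~\ref{thm:mom}, the cascade achieves this with a budget that is $3+d/\alpha$ times smaller.

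\section*{Conclusion}

For detecting, estimating and locating a maximum with a fixed budget and an unknown smoothness, the guarantees that can be offered together are exactly those with $h^*(y)\le1$. The budget accounting that Carpentier and Locatelli used as a lower bound becomes here a necessary and sufficient condition. It fixes the adaptive minimax constants and the law of the optimal sampling density at each scale.

Our results are asymptotic and the convergence is very slow, so the strategy is a proof of achievability and not a practical proposal. We have also assumed Gaussian noise of known variance, isotropic smoothness, and no margin condition. We do not know the exact frontier for anisotropic classes, where the scales are only partially ordered.

\end{document}
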